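# Error bounds for gradient-based surrogate modeling with arbitrary nonlinear feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function $u:\mathbb R^d\to\mathbb R$ whose gradient is nearly aligned with the Jacobian of a feature map $g:\mathbb R^d\to\mathbb R^m$. Bigoni, Marzouk, Prieur and Zahm bounded the approximation error by a multiple of the alignment loss $J$, assuming a uniform Poincaré inequality on the level sets of $g$. This assumption already fails for quadratic features. We prove a bound that holds for every $g$. For standard Gaussian inputs, $g$ determines a linear space of dimension at most $(2m)^{C/\varepsilon}$, whatever $d$ is, which approximates every $u$ with mean squared error at most $J+\varepsilon\,\mathbb E\|\nabla u\|^2$. The result extends to Lipschitz images of Gaussian measures, including uniform inputs on a cube. When a constant larger than one is allowed in front of $J$, we find the optimal dimension up to a constant factor in the exponent. When the Poincaré assumption does hold, we show that the profile function can be taken in a fixed space of dimension at most $(2m)^{C/\varepsilon}$.

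## 1 Introduction

A surrogate for an expensive model $u$ has to be fitted from few evaluations. If the random input $X$ has many components, smoothness is of little help. For instance, let $X\sim\mathcal N(0,I_d)$ and $D(u)=\mathbb E\|\nabla u(X)\|^2$. A linear space that approximates every $u$ with mean squared error $\varepsilon D(u)$ needs as many dimensions as there are monomials of degree less than $1/\varepsilon$ in $d$ variables. Dimension reduction seeks to replace $d$ in this count by a small number $m$ of features $g(X)$.

*Linear features* are well understood. The active subspace method [5, 10, 16] selects them by minimizing the loss
$$
J_g(u)=\mathbb E\big\|(I_d-\Pi(X))\nabla u(X)\big\|^2,
$$
where $\Pi(x)$ is the orthogonal projector onto $\operatorname{range}(\nabla g(x)^T)$. For standard Gaussian inputs and linear $g$, the best approximation $f\circ g$ has mean squared error at most $J_g(u)$. Truncating the Hermite expansion of the profile $f$ adds at most $\varepsilon D(u)$ to the error and leaves at most $(m+1)^{1/\varepsilon}$ coefficients.

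*Nonlinear features* were brought into this framework by Bigoni, Marzouk, Prieur and Zahm. Their main result [2, Proposition 2.9] concerns a class $\mathcal G_m$ of $C^1$ maps whose Jacobians have rank $m$ everywhere. It states that, for $g\in\mathcal G_m$,
$$
\min_{f\text{ measurable}}\mathbb E\big[(u(X)-f(g(X)))^2\big]\le \mathbb C(X|\mathcal G_m)\,J_g(u). \tag{1}
$$
Here $\mathbb C(X|\mathcal G_m)$ is the supremum, over $g$ and $z$, of the Poincaré constant of $X$ conditioned on $g(X)=z$. Controlling this constant is left open in [2]. Verdière, Prieur and Zahm [15] build features from diffeomorphisms, which yields connected level sets but no bound on the constant. Nouy and Pasco [9, 11] develop quadratic surrogates for the loss, and point out that the constant can be infinite for the polynomial classes used in practice; see [9, Section 2.2] and [11, Appendix A]. Moreover, even when the constant is finite, (1) says nothing about the number of coefficients needed to represent $f$.

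### 1.1 Contribution

We show that the guarantee available for linear features extends to all feature maps. Let $X$ be an $L$-Lipschitz image of a standard Gaussian vector. Our main result, Proposition 2.5, associates with every $g$ and every $0<\varepsilon\le1$ a linear space $\mathcal S$, independent of $u$, such that
$$
\min_{v\in\mathcal S}\mathbb E\big[(u(X)-v(X))^2\big]\le L^2\big(J_g(u)+\varepsilon D(u)\big),
\qquad \dim\mathcal S\le(2m)^{C/\varepsilon}. \tag{2}
$$
Throughout, $c$ and $C$ denote positive absolute constants. Nothing is assumed about the rank, degree or curvature of $g$, or about its level sets. The elements of $\mathcal S$ need not be functions of $g$. Section 2.1 explains why this freedom and the term $\varepsilon D(u)$ are both necessary.

We also strengthen (1) under its own hypotheses. There is a space $\mathcal F$ of profiles, independent of $u$ and of dimension at most $(2m)^{C/\varepsilon}$, such that
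$$
\min_{f\in\mathcal F}\mathbb E\big[(u(X)-f(g(X)))^2\big]\le\max\{\mathbb C(X|\mathcal G_m),L^2\}\,\big(J_g(u)+\varepsilon D(u)\big). \tag{3}
$$

If $J_g(u)$ is replaced by $2J_g(u)$ in (2), the dimension improves to $(2+m\varepsilon)^{C/\varepsilon}$. We prove a matching lower bound $(2+m\varepsilon)^{c/\varepsilon}$, which holds even for polynomial features of degree at most four. Under a tail condition on the curvature of the features, we obtain algebraic rates. Finally, (2) gives a finite-sample guarantee for the feature classes of [2] with no Poincaré assumption.

The proof rests on a new inequality for orthonormal families, and it borrows several ideas. Passing between orthonormal families and eigenvalue bounds goes back to Lieb and Thirring [8]. Interpolation along the heat flow is the method of Bakry and Émery (see [1]), applied here to a matrix entropy in the spirit of [4]. Sorting the spectrum of a density matrix into geometric blocks, and treating distant blocks separately, is a device from [13].

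Section 2 contains the error bounds, Section 3 treats learning from a sample, and Section 4 gives examples that establish optimality. Two proofs are deferred to the appendices.

## 2 Dimension reduction via arbitrary feature maps

### 2.1 Problem statement

Let the law $\mu$ of $X$ have a positive continuous density $\pi$ on an open set $\mathcal X\subseteq\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The Hilbert space $H^1(\mu)$ consists of the weakly differentiable $u$ with $\|u\|_\mu^2+D(u)<\infty$. Smooth functions are dense in it, by mollification and a partition of unity.

**Assumption 2.1.** There is an $L$-Lipschitz map $T:\mathbb R^{d'}\to\mathcal X$ such that $T(Z)$ has law $\mu$ when $Z\sim\mathcal N(0,I_{d'})$.

**Example 2.2.** The assumption holds with $L=1$ for the standard Gaussian law, and with $L^2=1/(2\pi)$ for the uniform law on $(0,1)^d$. By Caffarelli's contraction theorem [3], it holds with $L^2=1/\alpha$ for every density $e^{-\varphi}$ on $\mathbb R^d$ with $\nabla^2\varphi\succeq\alpha I_d$. A product of such laws satisfies it with the largest of their constants.

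Fix $g\in C^1(\mathcal X;\mathbb R^m)$. We look for a finite-dimensional space, built from $g$ and $\mu$ alone, whose approximation error is controlled by $J_g$. Two observations determine what can be expected.

- If $X\sim\mathcal N(0,I_d)$, $g(x)=x_1^2$ and $u(x)=x_1$, then $J_g(u)=0$, yet every $f\circ g$ has mean squared error at least $1$. A bound valid for all $g$ must therefore allow other approximants.
- For nonconstant $g$, the form $J_g$ vanishes on an infinite-dimensional space. A bound for a finite-dimensional space must therefore include a truncation term.

### 2.2 Counting aligned functions

The key fact is that only a limited number of orthonormal functions of bounded energy can be aligned with the same feature map.

**Proposition 2.3.** *Under Assumption 2.1, let $u_1,\dots,u_n\in H^1(\mu)$ be orthonormal in $L^2(\mu)$, with $n\ge2$. Set*
$$
\bar J=\frac{L^2}{n}\sum_{a=1}^nJ_g(u_a),\qquad \bar D=\frac{L^2}{n}\sum_{a=1}^nD(u_a).
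$$
*Then $\bar D\ge1/2$ and*
$$
(1-\bar J)\log n\le\bar D\Big(27+2\log\big(1+m/\bar D\big)\Big). \tag{4}
$$

Appendix A contains the proof. It uses only that $\Pi$ is a Borel field of orthogonal projectors of rank at most $m$. In particular, it also covers locally Lipschitz features such as ReLU networks. Note that the right-hand side of (4) increases with $\bar D$.

### 2.3 From counting to approximation

We use the following form of the min–max principle.

**Lemma 2.4.** *Let $Q$ be a nonnegative quadratic form on a vector space $\mathcal H$, and let $P$ be a linear map from $\mathcal H$ to a Hilbert space $\mathcal K$. Suppose that every subspace on which $\|P\cdot\|_{\mathcal K}^2-Q$ is positive definite has dimension at most $n$. Then there is a subspace $\mathcal S\subseteq\mathcal K$ of dimension at most $n$ such that $\operatorname{dist}(Pu,\mathcal S)^2\le Q(u)$ for all $u\in\mathcal H$.*

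*Proof.* Pass to the Hausdorff completion of $\mathcal H$ for the seminorm $(Q+\|P\cdot\|_{\mathcal K}^2)^{1/2}$. Both $Q$ and $P$ extend continuously. Let $E$ be the spectral subspace of $P^*P$ for the interval $(1/2,1]$. The form $\|P\cdot\|_{\mathcal K}^2-Q$ is positive definite on $E$. Positive definiteness of a finite Gram matrix is an open condition, so the density of $\mathcal H$ gives $\dim E\le n$.

Write $u=v+w$ with $v\in E$ and $w\in E^\perp$. Since $Q$ is the form of $I-P^*P$, we have
$$
Q(u)=Q(v)+Q(w),\qquad\|Pw\|_{\mathcal K}^2\le Q(w). \tag{5}
$$
Thus $\mathcal S=P(E)$ has the required property. ∎

For $0<\varepsilon\le1$ and $0\le\eta\le1$, define $n_{\varepsilon,\eta}$ by
$$
\log n_{\varepsilon,\eta}=\frac{1+\eta}{\varepsilon}\Big(27+2\log\Big(1+\frac{2m\varepsilon}{\varepsilon+2\eta}\Big)\Big).
$$
In particular, $n_{\varepsilon,0}\le(2m)^{C/\varepsilon}$ and $n_{\varepsilon,1}\le(2+m\varepsilon)^{C/\varepsilon}$.

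**Proposition 2.5 (Main result).** *Under Assumption 2.1, for every $g\in C^1(\mathcal X;\mathbb R^m)$ there is a space $\mathcal S_{\varepsilon,\eta}(g)\subset H^1(\mu)$ of dimension at most $n_{\varepsilon,\eta}$ such that*
$$
\min_{v\in\mathcal S_{\varepsilon,\eta}(g)}\|u-v\|_\mu^2\le L^2\big((1+\eta)J_g(u)+\varepsilon D(u)\big)\qquad\text{for all }u\in H^1(\mu). \tag{6}
$$

*Proof.* Let $Q(u)$ be the right-hand side of (6). Suppose that $\|\cdot\|_\mu^2-Q$ is positive definite on a subspace of dimension $n\ge2$. An orthonormal basis of this subspace satisfies $(1+\eta)\bar J+\varepsilon\bar D<1$. Put $\delta=\bar D+\eta/\varepsilon$. Then
$$
1-\bar J\ge\frac{\varepsilon\delta}{1+\eta},\qquad \delta\ge\frac{\varepsilon+2\eta}{2\varepsilon}.
$$
Since $\bar D\le\delta$, Proposition 2.3 gives
$$
\frac{\varepsilon\delta}{1+\eta}\log n\le\delta\big(27+2\log(1+m/\delta)\big).
$$
Hence $n\le n_{\varepsilon,\eta}$. Apply Lemma 2.4 to the inclusion of $H^1(\mu)$ in $L^2(\mu)$. ∎

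*Remark 2.6 (Description of the space).* No completion is needed in this application of the lemma. Thus $\mathcal S_{\varepsilon,\eta}(g)$ is spanned by the weak eigenfunctions, with eigenvalue below $L^{-2}$, of
$$
v\mapsto-\pi^{-1}\operatorname{div}\Big(\pi\big[(1+\eta)(I_d-\Pi)+\varepsilon I_d\big]\nabla v\Big),
$$
with natural boundary conditions. For Gaussian inputs and $g(x)=(x_1,\dots,x_m)$, these are exactly the Hermite polynomials in $g$ of degree less than $1/\varepsilon$.

### 2.4 A finite-dimensional profile function space

We return to approximations of the form $f\circ g$. Let $P_gu=\mathbb E[u(X)\,|\,g(X)]$, so that $\mathcal E_g(u)=\|u-P_gu\|_\mu^2$ is the left-hand side of (1).

**Definition 2.7.** Let $\mathbb C_\varepsilon(g)$ be the smallest nonnegative constant such that
$$
\mathcal E_g(u)\le\mathbb C_\varepsilon(g)\big(J_g(u)+\varepsilon D(u)\big)
$$
on $H^1(\mu)$. Let $\lambda_\varepsilon(g)$ be the smallest such constant on the subspace $\mathcal S_{\varepsilon,0}(g)$.

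The number $\lambda_\varepsilon(g)$ is always finite. After constant functions are factored out, it is the top eigenvalue of a matrix pencil of size less than $n_{\varepsilon,0}$.

**Proposition 2.8.** *Under Assumption 2.1, every $g\in C^1(\mathcal X;\mathbb R^m)$ satisfies*
$$
\lambda_\varepsilon(g)\le\mathbb C_\varepsilon(g)\le\lambda_\varepsilon(g)+L^2.
$$
*Moreover, there is a space $\mathcal F$ of measurable functions on $\mathbb R^m$, of dimension at most $n_{\varepsilon,0}$, such that for all $u\in H^1(\mu)$,*
$$
\min_{f\in\mathcal F}\|u-f\circ g\|_\mu^2\le\max\{\mathbb C_\varepsilon(g),L^2\}\big(J_g(u)+\varepsilon D(u)\big).
$$

*Proof.* Write $Q_0=J_g+\varepsilon D$. The lower bound on $\mathbb C_\varepsilon(g)$ is immediate. For the upper bound, split $u=v+w$ as in (5), with $v\in\mathcal S_{\varepsilon,0}(g)$. The triangle and Cauchy–Schwarz inequalities give
$$
\sqrt{\mathcal E_g(u)}\le\sqrt{\lambda_\varepsilon(g)Q_0(v)}+\sqrt{L^2Q_0(w)}\le\sqrt{(\lambda_\varepsilon(g)+L^2)\,Q_0(u)}.
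$$

Next let $\kappa=\max\{\mathbb C_\varepsilon(g),L^2\}$. The form $Q=\kappa Q_0-\mathcal E_g$ is nonnegative, and
$$
\|P_gu\|_\mu^2-Q(u)=\|u\|_\mu^2-\kappa Q_0(u)\le\|u\|_\mu^2-L^2Q_0(u).
$$
By the proof of Proposition 2.5, the last form is positive definite only on subspaces of dimension at most $n_{\varepsilon,0}$. Apply Lemma 2.4 with $P=P_g$, taking for $\mathcal K$ the square-integrable functions of $g$. It yields a space $\mathcal F$ with $\min_{f\in\mathcal F}\|P_gu-f\circ g\|_\mu^2\le Q(u)$. Add $\mathcal E_g(u)$ to both sides and use the Pythagorean theorem. ∎

Under the hypotheses of (1) we have $\mathbb C_\varepsilon(g)\le\mathbb C(X|\mathcal G_m)$, and (3) follows.

### 2.5 Algebraic rates for regular feature maps

For general $g$, the dimension must grow exponentially in $1/\varepsilon$; see Section 4. Better rates hold when the field $\Pi$ is regular. Let $X\sim\mathcal N(0,I_d)$, and assume that the entries of $\Pi$ belong to $H^1_{\mathrm{loc}}(\mathbb R^d)$. This is the case if $g$ is $C^2$ and its Jacobian has rank $m$ everywhere. Define
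$$
H(x)=\Pi(x)x-\operatorname{div}\Pi(x),
$$
with the divergence taken row by row. This field plays a role similar to that of the mean curvature in Ecker's logarithmic Sobolev inequality [6].

**Proposition 2.9.** *In this setting, let $0<\eta<1/3$ and let $n\ge8^{1/\eta}$ be an integer. There is a space $\mathcal S$ of dimension less than $n$ such that, for all $u\in H^1(\mu)$,*
$$
(1-3\eta)\min_{v\in\mathcal S}\|u-v\|_\mu^2\le(1+\eta)J_g(u)+n^{-\eta^2/m}D(u)+R(u), \tag{7}
$$
*where $R(u)=\mathbb E\big[(\|H(X)\|^2-\eta^2\log n)_+\,u(X)^2\big]$.*

The proof is in Appendix B. Suppose that $\mathbb E\exp(\|H(X)\|^2/\kappa)\le2$ for some $\kappa>0$. The inequality $s_+\le\kappa e^{s/\kappa-1}$ then gives
$$
R(u)\le\kappa\,n^{-\eta^2/\kappa}\|u\|_\infty^2.
$$
For bounded $u$, both remainders in (7) therefore decay algebraically in $n$. The condition on $H$ involves no evaluation of the model. Linear features satisfy it with $\kappa=3m$.

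## 3 Algorithm

As in [2], consider the class $\mathcal G_m=\{G^T\Phi:G\in\mathbb R^{K\times m}\}$ generated by a dictionary $\Phi\in C^1(\mathcal X;\mathbb R^K)$. Draw $x^{(1)},\dots,x^{(2N)}$ independently from $\mu$ and proceed as follows.

1. Using the gradients at the first $N$ points, find $\hat g\in\mathcal G_m$ that minimizes the empirical loss $\widehat J_g(u)$ up to a tolerance $\tau$.
2. Take an $L^2(\mu)$-orthonormal basis $(\psi_a)$ of $\mathcal S_{\varepsilon,0}(\hat g)$.
3. Return $\hat u=\sum_a\hat c_a\psi_a$, where $\hat c_a=N^{-1}\sum_{i>N}u(x^{(i)})\psi_a(x^{(i)})$.

The first step is that of [2]. The next result counts model evaluations only, and makes no claim about the arithmetic cost of steps 1 and 2.

**Proposition 3.1.** *Under Assumption 2.1, let $u\in C^1(\mathcal X)$ satisfy $|u|\le B_0$ and $\|\nabla u\|\le B_1$. With probability at least $1-\delta$ over the first $N$ points, the expectation of $\|u-\hat u\|_\mu^2$ over the remaining points is at most*
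$$
L^2\bigg(\inf_{g\in\mathcal G_m}J_g(u)+\tau+\varepsilon B_1^2+CB_1^2\sqrt{\frac{Km\log(2m)+\log(1/\delta)}{N}}\bigg)+\frac{B_0^2\,n_{\varepsilon,0}}{N}.
$$

*Proof.* Given $\hat g$, each $\hat c_a$ is an unbiased estimate of $\mathbb E[u\psi_a]$ with variance at most $B_0^2/N$. By (6), it remains to bound $\sup_g|J_g(u)-\widehat J_g(u)|$.

Fix $x$, and put $A=\nabla\Phi(x)^TG$ and $b=\nabla u(x)$. The pointwise loss $\operatorname{dist}(b,\operatorname{range}A)^2$ is the decreasing limit of $\min_v(\|b-Av\|^2+s\|v\|^2)$ as $s\downarrow0$. By the Schur complement formula, it is less than a threshold $\theta$ exactly when
$$
\det\begin{pmatrix}A^TA+sI_m&A^Tb\\ b^TA&\|b\|^2-\theta\end{pmatrix}<0\quad\text{for all small }s>0.
$$
This condition depends only on the signs of the $m+1$ coefficients in $s$, which are polynomials of degree at most $2m$ in $G$.

A Boolean combination of $r$ polynomial inequalities of degree at most $p$ in $k$ parameters defines a class of VC dimension at most $2k\log_2(8epr)$ [7, Theorem 2.2]. The losses thus form a $[0,B_1^2]$-valued VC-subgraph class of dimension $\nu\le CKm\log(2m)$. For such a class, the expected uniform deviation is at most $CB_1^2\sqrt{\nu/N}$ [14, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality completes the proof. ∎

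The dimension $d$ does not appear in this bound, except through the size $K$ of the dictionary.

## 4 Examples

The first two examples below prove that $n_{\varepsilon,1}$ is optimal up to a constant factor in the exponent.

**Proposition 4.1.** *For every $m\ge1$ and $0<\varepsilon\le c$, there exist $d$ and a polynomial map $g:\mathbb R^d\to\mathbb R^m$ of degree at most four with the following property. If $X\sim\mathcal N(0,I_d)$ and a space $\mathcal S$ satisfies*
$$
\operatorname{dist}(u,\mathcal S)^2\le\kappa J_g(u)+\varepsilon D(u)\qquad\text{for all }u\in H^1(\mu) \tag{8}
$$
*with some finite $\kappa$, then $\dim\mathcal S\ge(2+m\varepsilon)^{c/\varepsilon}$.*

It suffices to find a space $E$ of that dimension whose nonzero elements satisfy $J_g(u)=0$ and $\varepsilon D(u)<\|u\|_\mu^2$. Indeed, if $\dim\mathcal S<\dim E$, one of these elements is orthogonal to $\mathcal S$ and violates (8).

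### 4.1 Linear features

Take $g(x)=(x_1,\dots,x_m)$ and $p=\lceil1/\varepsilon\rceil-1$. Polynomials in $g$ of degree at most $p$ satisfy $J_g(u)=0$ and $D(u)\le p\|u\|_\mu^2$. For $\varepsilon\le1/2$, they form a space of dimension
$$
\binom{m+p}{p}\ge(1+m\varepsilon)^{1/(2\varepsilon)}.
$$
This proves Proposition 4.1 when $m\varepsilon\ge1$.

The same $g$ shows that the constant in front of $J_g$ in (2) is optimal for Gaussian inputs. Linear functions satisfy $J_g(u)\le D(u)=\|u\|_\mu^2$, so (8) with $\kappa+\varepsilon<1$ forces $\dim\mathcal S\ge d$.

### 4.2 A quartic feature

When $m\varepsilon<1$, we need $\dim E\ge e^{c/\varepsilon}$. We take $g=(q,0,\dots,0)$, where $q$ is built from an expander code [12].

*The code.* Let $\alpha=2^{-21}$ and let $k\ge1/\alpha$ be an integer. There are $k$ subsets of $\{1,\dots,2k\}$, called checks, with these properties: they cover all indices, each has between $1$ and $16$ elements, and every set of $s\le\alpha k$ indices meets at least $s$ checks in exactly one element.

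We recall the standard argument. Give each index 8 half-edges and each check 16, and match them uniformly at random. Expose the $8s$ edges of a set of size $s$ one at a time. Each edge returns to an already visited check with conditional probability at most $16s/k$. The probability that some set of size $s$ has at least $2s$ returns is therefore at most
$$
\binom{2k}{s}2^{8s}(16s/k)^{2s}\le(2^{19}s/k)^s\le4^{-s}.
$$
These probabilities sum to less than one. A set with fewer than $2s$ returns visits at least $4s$ checks exactly once, as required.

Call $\omega\in\{\pm1\}^{2k}$ a codeword if its product over every check is $1$. There are at least $2^k$ codewords. Two distinct codewords differ in more than $\alpha k$ places, because the set where they differ meets each check an even number of times.

*The polynomial.* For each check $F=\{i_1,\dots,i_r\}$, introduce new variables $t_1,\dots,t_{r-1}$, put $t_0=t_r=1$, and define
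$$
q_F=\sum_{l=1}^r\Big[(t_l-t_{l-1}x_{i_l})^2+(x_{i_l}^2-1)^2+(t_l^2-1)^2\Big],\qquad q=\sum_Fq_F.
$$
The total number of variables $y=(x,t)$ is $d\le17k$. Each codeword $\omega$ extends to a zero $y_\omega\in\{\pm1\}^d$ of $q$.

Up to relabeling there are only 16 possible polynomials $q_F$. Each grows like the fourth power of the norm of its variables, and vanishes only at points where $\prod_{i\in F}x_i=1$. Write $\mathcal A=\Delta-y\cdot\nabla$. For an absolute constant $b>0$, it follows that
$$
q_F\ge b\quad\text{whenever }\prod_{i\in F}x_i\le0,\qquad\text{and}\qquad|\mathcal Aq|\le C(k+q). \tag{9}
$$

Let $s=\lfloor\alpha k\rfloor$, and let $\Omega_\omega$ be the connected component of the bounded open set $\{q<bs\}$ that contains $y_\omega$. We claim that these components are distinct. Along a path from $y_\omega$ to another point $y_{\omega'}$, consider the conditions
$$
\#\{i:\omega_ix_i\le0\}<s\qquad\text{and}\qquad\#\{i:\omega_ix_i<0\}>s.
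$$
They are open, mutually exclusive, and hold at the respective endpoints. Hence both fail at some point of the path. At that point there is a set of exactly $s$ indices on which $\omega_ix_i\le0$ and outside which $\omega_ix_i\ge0$. At least $s$ checks meet this set exactly once, and for them $\prod_{i\in F}x_i\le0$. By (9) we have $q\ge bs$ there, which proves the claim.

*The test functions.* Let $v=(bs-q)\mathbf 1_{\Omega_\omega}$ and $u_\omega=v^k$. This is a compactly supported $C^1$ function with $J_g(u_\omega)=0$. Gaussian integration by parts, (9) and Hölder's inequality give
$$
D(u_\omega)=\frac{k^2}{2k-1}\mathbb E\big[v^{2k-1}\mathcal Aq\big]\le Ck^2\,\frac{\|u_\omega\|_\mu^2}{(\mathbb E\,v^{2k})^{1/(2k)}}.
$$
On the cube of half-width $\delta\le1$ centered at $y_\omega$, we have $q\le Ck\delta^2$. For a small absolute $\delta$, this cube lies in $\Omega_\omega$ and $v\ge ck$ on it. Its Gaussian measure is at least $e^{-Ck}$. Thus $(\mathbb E\,v^{2k})^{1/(2k)}\ge ck$, and $D(u_\omega)\le C_0k\|u_\omega\|_\mu^2$ for an absolute constant $C_0$.

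The sets $\Omega_\omega$ are disjoint, so the same inequality holds on the span $E$ of the $u_\omega$, and $\dim E\ge2^k$. Choosing $k=\lfloor1/(2C_0\varepsilon)\rfloor$ completes the proof of Proposition 4.1. ∎

### 4.3 An exponential input

Assumption 2.1 cannot be replaced by log-concavity. Take $\pi(x)=e^{-x}$ on $(0,\infty)$ and $g(x)=x$, so that $J_g=0$. Disjoint translates of a bump function all have the same ratio $D(u)/\|u\|_\mu^2$. For small $\varepsilon$, no finite-dimensional space satisfies (8).

## 5 Conclusion

We have shown that, for Lipschitz images of Gaussian inputs, a small alignment loss guarantees a surrogate with a dimension-free number of coefficients, whatever the feature map. A Poincaré inequality on level sets is needed only to write this surrogate as $f\circ g$. At a fixed truncation level, the constant governing that step is determined, up to an additive $L^2$, by a finite eigenvalue problem.

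Two questions remain. The space $\mathcal S_{\varepsilon,\eta}(g)$ requires no model evaluations, but it is defined by an eigenvalue problem in $d$ variables, and we do not provide an efficient solver. In addition, for $\eta=0$ our upper and lower bounds on the logarithm of the dimension have the same order when $m$ is bounded or $m\ge\varepsilon^{-2}$, but they can differ by a logarithmic factor in between.

## A Proof of Proposition 2.3

We prove the statement for an arbitrary Borel field $\Pi$ of orthogonal projectors of rank at most $m$.

### A.1 Reduction to Gaussian inputs

By density and orthonormalization, we may assume that the $u_a$ are $C^1$. The functions $u_a\circ T$ are locally Lipschitz and orthonormal for the Gaussian measure. Their gradients are $\nabla T^T(\nabla u_a\circ T)$ almost everywhere. Let $\widetilde\Pi(z)$ be the orthogonal projector onto $\nabla T(z)^T\operatorname{range}\Pi(T(z))$. It has rank at most $m$, and
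$$
\|(I-\widetilde\Pi)\nabla(u_a\circ T)\|\le L\,\|((I-\Pi)\nabla u_a)\circ T\|,\qquad\|\nabla(u_a\circ T)\|\le L\,\|\nabla u_a\circ T\|.
$$
By monotonicity, it suffices to treat $\mu=\mathcal N(0,I_d)$ and $L=1$. By density again, we may assume that $U=(u_1,\dots,u_n)^T$ is smooth and compactly supported.

Bessel's inequality gives $\sum_a(\mathbb Eu_a)^2\le1$. The Gaussian Poincaré inequality then gives $n\bar D\ge n-1$, so $\bar D\ge1/2$.

### A.2 An entropy along the heat flow

For positive semidefinite $\rho\in\mathbb R^{n\times n}$, define
$$
\Psi(\rho)=\int_1^n\log\det(I_n+\rho/r)\,dr.
$$
Since $\log(1+1/r)\ge1/(r+1)$, we have $\Psi(I_n)\ge n\log(n/2)$. The matrix $UU^T$ has rank at most one and $\mathbb E\|U\|^2=n$, so Jensen's inequality gives
$$
\mathbb E\,\Psi(UU^T)\le\int_0^n\log(1+n/r)\,dr=n\log4.
$$

Let $Y\sim\mathcal N(0,I_d)$. For $V\in C_c^\infty(\mathbb R^d;\mathbb R^n)$, put $\rho=\mathbb E[VV^T(Y)]$ and $B_i=\mathbb E[\partial_i(VV^T)(Y)]$, and define
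$$
\mathcal I(V)=\frac12\sum_{i=1}^d\int_1^n\operatorname{trace}\big((\rho+rI_n)^{-1}B_i(\rho+rI_n)^{-1}B_i\big)\,dr.
$$
Equivalently, $\mathcal I(V)=-\frac12\sum_i\Psi''(\rho)[B_i,B_i]$.

Let $\mathsf P_tF(x)=\mathbb EF(x+\sqrt t\,Y)$ be the heat semigroup. Set $\rho_t=\mathsf P_t(UU^T)$ and $h(t)=\mathsf P_{1-t}[\Psi(\rho_t)](0)$. Then $h(1)=\Psi(I_n)$ and $h(0)=\mathbb E\,\Psi(UU^T)$. All the derivatives involved are bounded, and the chain rule gives
$$
h'(t)=-\frac12\,\mathsf P_{1-t}\Big[\sum_i\Psi''(\rho_t)[\partial_i\rho_t,\partial_i\rho_t]\Big](0).
$$
Let $Z_0$ be a standard Gaussian vector independent of $Y$, and consider the random function
$$
V^t(y)=U\big(\sqrt{1-t}\,Z_0+\sqrt t\,y\big).
$$
Its matrices $\rho$ and $B_i$ are the values of $\rho_t$ and $\sqrt t\,\partial_i\rho_t$ at $\sqrt{1-t}\,Z_0$. Consequently,
$$
n\log(n/8)\le h(1)-h(0)=\int_0^1\mathbb E\big[\mathcal I(V^t)\big]\frac{dt}{t}. \tag{10}
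$$

### A.3 A bound on the entropy production

**Lemma A.1.** *Let $V\in C_c^\infty(\mathbb R^d;\mathbb R^n)$, and let $\Pi$ be a Borel field of orthogonal projectors of rank at most $m$. Set*
$$
W=\mathbb E\|V(Y)\|^2,\qquad D=\mathbb E\|\nabla V(Y)\|^2,\qquad J=\mathbb E\|\nabla V(Y)(I_d-\Pi(Y))\|^2.
$$
*Then, for every $0<\theta\le1$,*
$$
\mathcal I(V)\le J\log n+\big(19+2\log(1/\theta)\big)D+\theta mW.
$$

*Proof.* An orthogonal change of basis in $\mathbb R^n$ leaves all these quantities unchanged. We may therefore assume that $\mathbb E[V_aV_b]=p_a\delta_{ab}$. Components with $p_a=0$ vanish identically and are discarded. Define
$$
A_{iab}=\mathbb E[V_b\,\partial_iV_a],\qquad w_{ab}=\int_1^n\frac{dr}{(p_a+r)(p_b+r)}.
$$
Then $\mathcal I(V)=\frac12\sum_{i,a,b}w_{ab}(A_{iab}+A_{iba})^2$, and Bessel's inequality gives
$$
\sum_{i,a,b}A_{iab}^2/p_b\le D. \tag{11}
$$
The weights satisfy
$$
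(p_a+p_b)\,w_{ab}\le\log n,\qquad w_{ab}\le\frac{\log(p_b/p_a)}{p_b-p_a}\le\frac1{\sqrt{p_ap_b}}, \tag{12}
$$
where the quotient is read as $1/p_a$ if $p_a=p_b$. The first bound follows from $(p_a+p_b)r\le(p_a+r)(p_b+r)$. The second follows by extending the integral to $(0,\infty)$ and comparing the logarithmic and geometric means. By (11), (12) and the Cauchy–Schwarz inequality, the cross terms contribute at most $D$. Hence
$$
\mathcal I(V)\le D+\sum_{i,a,b}w_{ab}A_{iab}^2.
$$

*Step 1: separating the scales.* Let $\ell=\lceil13+2\log(1/\theta)\rceil$, and let $\Gamma_k=\{a:e^k\le p_a<e^{k+1}\}$ for $k\in\mathbb Z$. Write $a\prec b$ if $(a,b)\in\Gamma_k\times\Gamma_{k+j}$ for some $k$ and some $j>\ell$. For all other pairs, $s=\log(p_b/p_a)$ is less than $\ell+1$, and (12) gives $p_bw_{ab}\le s/(1-e^{-s})\le\ell+2$. Therefore
$$
\mathcal I(V)\le(\ell+3)D+\sigma,\qquad\text{where }\sigma=\sum_i\sum_{a\prec b}w_{ab}A_{iab}^2. \tag{13}
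$$

Define a matrix field $M$ by
$$
M_{ai}(y)=\sum_{b:\,a\prec b}w_{ab}A_{iab}V_b(y).
$$
Then $\sigma=\mathbb E\langle\nabla V,M\rangle$. By the orthogonality of the $V_b$ and (12),
$$
\mathbb E\|M\|^2=\sum_i\sum_{a\prec b}p_bw_{ab}^2A_{iab}^2\le\sigma\log n.
$$
Introduce the seminorm $|M|_\Pi=(\mathbb E\|M(Y)\Pi(Y)\|^2)^{1/2}$. Splitting $\nabla V=\nabla V(I_d-\Pi)+\nabla V\,\Pi$, we obtain
$$
\sigma\le\sqrt{J\sigma\log n}+\sqrt D\,|M|_\Pi.
$$
The arithmetic–geometric mean inequality, applied to both terms, yields
$$
\sigma\le J\log n+D+|M|_\Pi^2. \tag{14}
$$

*Step 2: using the rank.* We show that $|M|_\Pi^2\le\theta(mW+D)$. Decompose $M=\sum_{j>\ell}\sum_kM^{j,k}$, where $M^{j,k}=\int_1^nM^{j,k,r}\,dr$ and
$$
M^{j,k,r}_{ai}(y)=\mathbf 1_{\{a\in\Gamma_k\}}\sum_{b\in\Gamma_{k+j}}\frac{A_{iab}V_b(y)}{(p_a+r)(p_b+r)}.
$$
Fix $j,k,r$ and a point $y$, and consider the function
$$
\phi_y(\cdot)=\sum_{b\in\Gamma_{k+j}}\frac{V_b(y)}{p_b+r}\,V_b(\cdot).
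$$
For a unit vector $v$, the Gaussian adjoint of $\partial_v$ is $\partial_v^*\phi(z)=(v\cdot z)\phi(z)-\partial_v\phi(z)$. The relation $\partial_v\partial_v^*=\partial_v^*\partial_v+1$ gives $\|\partial_v^*\phi\|_\mu^2=\|\phi\|_\mu^2+\|\partial_v\phi\|_\mu^2$. For $a\in\Gamma_k$, integration by parts gives
$$
\big(M^{j,k,r}(y)v\big)_a=\frac{\mathbb E[\phi_y\,\partial_vV_a]}{p_a+r}=\frac{\mathbb E[V_a\,\partial_v^*\phi_y]}{p_a+r}.
$$
By Bessel's inequality,
$$
\|M^{j,k,r}(y)v\|^2\le\frac{e^{k+1}}{(e^k+r)^2}\big(\|\phi_y\|_\mu^2+\|\partial_v\phi_y\|_\mu^2\big).
$$
The point $y$ is held fixed in these expectations. We may thus sum over an orthonormal basis of $\operatorname{range}\Pi(y)$ without differentiating $\Pi$, which gives
$$
\|M^{j,k,r}(y)\Pi(y)\|^2\le\frac{e^{k+1}}{(e^k+r)^2}\big(m\|\phi_y\|_\mu^2+D(\phi_y)\big).
$$

Let $\beta_k=\sum_{b\in\Gamma_k}(mp_b+D(V_b))$, so that $\sum_k\beta_k=mW+D$. Integrating in $y$ and using the orthogonality of the $V_b$, we find
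$$
|M^{j,k,r}|_\Pi^2\le\frac{e^{k+1}}{(e^k+r)^2}\sum_{b\in\Gamma_{k+j}}\frac{p_b\,(mp_b+D(V_b))}{(p_b+r)^2}
\le\frac{e^{2k+j+2}\,\beta_{k+j}}{(e^k+r)^2(e^{k+j}+r)^2}.
$$
Minkowski's inequality in $r$, with the integral extended to $(0,\infty)$, gives
$$
|M^{j,k}|_\Pi\le\frac{e\,j}{2\sinh(j/2)}\sqrt{\beta_{k+j}}\le2e^{1-j/4}\sqrt{\beta_{k+j}}.
$$
The last step uses $2\sinh(j/2)=4\sinh(j/4)\cosh(j/4)\ge je^{j/4}/2$.

For fixed $j$, the matrices $M^{j,k}$ occupy disjoint sets of rows, so their squared seminorms add. The triangle inequality in $j$ then yields
$$
|M|_\Pi\le\sum_{j>\ell}2e^{1-j/4}\sqrt{mW+D}\le8e^{1-\ell/4}\sqrt{mW+D}.
$$
Our choice of $\ell$ ensures that $64e^{2-\ell/2}\le\theta$, which proves the claim.

Combining this with (13) and (14) gives $\mathcal I(V)\le J\log n+(\ell+5)D+\theta mW$. Since $\ell\le14+2\log(1/\theta)$, the lemma follows. ∎

### A.4 End of the proof

Apply Lemma A.1 to $V^t$, with the field $y\mapsto\Pi(\sqrt{1-t}\,Z_0+\sqrt t\,y)$ and with $\theta t$ in place of $\theta$. Averaging over $Z_0$ turns $W$, $D$ and $J$ into $n$, $tn\bar D$ and $tn\bar J$. Hence (10) gives
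$$
\log(n/8)\le\bar J\log n+\bar D\int_0^1\Big(19+2\log\frac1{\theta t}\Big)dt+\theta m
=\bar J\log n+\Big(21+2\log\frac1\theta\Big)\bar D+\theta m.
$$
Choose $\theta=\bar D/(\bar D+m)$. Since $\theta m\le\bar D$ and $\log8\le5\bar D$, we obtain (4). ∎

## B Proof of Proposition 2.9

The claim is trivial when $R(u)=\infty$, so we work in $\mathcal H=\{u\in H^1(\mu):R(u)<\infty\}$. The function $\|H\|^2$ is locally integrable. Truncation, cutoff and mollification therefore show that $C_c^\infty$ is dense in $\mathcal H$ for the norm $(\|u\|_\mu^2+D(u)+R(u))^{1/2}$.

Take an orthonormal family $u_1,\dots,u_n\in C_c^\infty$ and keep the notation of Appendix A. In the setting of Lemma A.1, let
$$
\xi(y)=\Pi(y)y-\operatorname{div}\Pi(y),\qquad A'_{iab}=\mathbb E\big[V_b\,(\nabla V(I_d-\Pi))_{ai}\big].
$$
Integrating by parts in the directions of $\Pi$ gives
$$
(B_i)_{ab}=A'_{iab}+A'_{iba}+\mathbb E[\xi_iV_aV_b].
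$$
The Cauchy–Schwarz inequality, (12) and Bessel's inequality give
$$
\frac12\sum_{i,a,b}w_{ab}(A'_{iab}+A'_{iba})^2\le\frac12\sum_{i,a,b}w_{ab}(p_a+p_b)\Big(\frac{(A'_{iab})^2}{p_b}+\frac{(A'_{iba})^2}{p_a}\Big)\le J\log n.
$$
With $\Pi=0$, this shows that $\mathcal I(V)\le D\log n$. Next, (12) implies $w_{ab}\le\frac12(p_a^{-1}+p_b^{-1})$. By symmetry and Bessel's inequality,
$$
\frac12\sum_{i,a,b}w_{ab}\,\mathbb E[\xi_iV_aV_b]^2\le\frac12\,\mathbb E\big[\|\xi\|^2\|V\|^2\big].
$$
Using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$, we deduce that
$$
\mathcal I(V)\le(1+\eta)J\log n+\eta^{-1}\,\mathbb E\big[\|\xi\|^2\|V\|^2\big]. \tag{15}
$$

Now take $V=V^t$, with the rescaled field of Section A.4. The vectors
$$
Z=\sqrt{1-t}\,Z_0+\sqrt t\,Y,\qquad Z'=\sqrt{1-t}\,Y-\sqrt t\,Z_0
$$
are independent standard Gaussians, and $Y=\sqrt t\,Z+\sqrt{1-t}\,Z'$. Thus
$$
\xi=\Pi(Z)Y-\sqrt t\,\operatorname{div}\Pi(Z)=\sqrt t\,H(Z)+\sqrt{1-t}\,\Pi(Z)Z'.
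$$
Writing $\bar R=n^{-1}\sum_aR(u_a)$ and averaging first over $Z'$, we obtain
$$
\mathbb E\big[\|\xi\|^2\|U(Z)\|^2\big]\le n\big(t\eta^2\log n+t\bar R+m\big).
$$

Let $t_0=n^{-\eta^2/m}$. In (10), use $\mathcal I(V)\le D\log n$ for $t\le t_0$, and (15) for $t>t_0$. Since $m\log(1/t_0)=\eta^2\log n$, this gives
$$
\log(n/8)\le\big((1+\eta)\bar J+t_0\bar D+2\eta\big)\log n+\bar R/\eta.
$$
Dividing by $\log n$ and using $\eta\log n\ge\log8>1$, we conclude that
$$
1-3\eta\le(1+\eta)\bar J+t_0\bar D+\bar R.
$$

By density, this holds for every orthonormal family of size $n$ in $\mathcal H$. Let $Q$ be the right-hand side of (7) divided by $1-3\eta$. Then $\|\cdot\|_\mu^2-Q$ is not positive definite on any $n$-dimensional subspace of $\mathcal H$, and Lemma 2.4 gives the required space. ∎
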